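\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics,bm,hyperref,cleveref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\runin}[1]{\par\medskip\textit{#1} --- }
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Unconditional quantum advantage with narrow re-uploading circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single qubit that receives its input one coordinate at a time, through a fixed
encoding gate, is a universal model. For Boolean functions, so are three classical
bits. Universality therefore leaves open whether narrow quantum circuits outperform
classical machines with the same memory. We prove that they do, and we determine by
how much: every qubit divides the optimal depth by four, while every bit divides it
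by two. We show this in two settings. (i) For Andreev's explicit function on $m$
bits, and memory $q$ up to about $\frac13\log_2m$, the optimal randomized depth is
$\tilde\Theta(m^2/4^q)$ with $q$ qubits and $\tilde\Theta(m^2/2^q)$ with $q$ bits.
The quantum upper bound counts all elementary gates and uses no superposition
queries. The classical lower bound allows adaptive, irreversible programs that
reread the input at will. For a variant of the function, one fixed circuit achieves
the advantage on every input. (ii) The same law governs the number of uploads needed
to represent all Boolean functions, and to approximate all Lipschitz functions of
many real variables, over a range of widths that grows linearly with the dimension.
\end{abstract}

\maketitle

\runin{Introduction}
A quantum model of very small width can be universal if it is allowed to read its
input many times. Data re-uploading circuits do so by alternating trainable gates
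with gates that encode the arguments~\cite{dru}. P\'erez-Salinas, Yaghubi Rad, Barthe
and Dunjko showed that one qubit and a fixed encoding gate suffice to approximate
continuous functions of any number of variables~\cite{source}. They compare this
result to the trade-offs between width and depth in Boolean computation, and they
leave open whether minimal models offer a quantum advantage or can be dequantized.

Universality does not decide this question. One qubit computes functions that one
bit cannot~\cite{rom,amp,ckp,maslov}, but three bits compute every Boolean function,
and every function in $\mathrm{NC}^1$ in polynomial depth~\cite{barrington}.
Exponential savings in width are known when the input is read only
once~\cite{agk,ss,sauerhoff}, a restriction that forbids re-uploading. Speed-ups such
as Grover's~\cite{grover} address many coordinates in superposition. We know of no
earlier polynomial separation when both machines read one coordinate at a time, may
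reread it freely, and have the same memory of at least three bits or qubits.

In this work we prove such a separation for an explicit total function, with matching
upper and lower bounds for both machines. A classical program needs twice as many
bits as the circuit has qubits in order to reach the same depth. We then show that
the same exchange rate holds for universal representation of Boolean and continuous
functions. \Cref{tab} summarizes the results.

\begin{table}[h]
\begin{tabular}{|l|l|c|c|c|}\hline
Reference & Functions & Memory $q$ & Quantum depth & Classical depth\\\hline
\cite{barrington,amp,ckp} & $\mathrm{NC}^1$ & constant & polynomial & polynomial\\\hline
This work, Theorems~\ref{th.upper} and~\ref{th.lower} & Andreev, $m=(k+1)2^k$ bits & $3\le q\le k/3$ & $m^2/4^q$ & $m^2/2^q$\\\hline
This work, \Cref{cor.bool} & Boolean, $k$ bits & $q\le k/3$ & $2^k/4^q$ & $\ge 2^k/2^q$\\\hline
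This work, \Cref{cor.lip} & Lipschitz on $[0,1]^m$ & $m^2\le 2^q\le K^{m/3}$ & $K^m/4^q$ & $\ge K^m/2^q$\\\hline
\end{tabular}
\caption{Depth at equal memory. The entries for this work hold up to factors
polynomial in $k$, or in $m$ for the last row, and all three quantum depths are
optimal. In the last row $K=\lceil1/(2\epsilon)\rceil$ for accuracy $\epsilon$.}
\label{tab}
\end{table}

\runin{Background on width and depth}
The standard model of classical computation with little memory is the branching
program.

\begin{definition}[Classical program]
A $q$-bit program of depth $L$ starts in a fixed state $s\in\{0,1\}^q$. At step
$t=1,\dots,L$ it reads a coordinate $x_i$, with $i$ depending on $(t,s)$, and replaces
$s$ by an arbitrary function of $(t,s,x_i)$. Its output bit is a function of the last
state. A randomized program is a probability distribution over such programs.
\end{definition}

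The step counter is free, as it is in a circuit, and so is all randomness. Only
information about the input occupies memory. Nearly quadratic lower bounds in this
model follow from Nechiporuk's method of counting subfunctions~\cite{nechiporuk,jukna}.
One function to which it applies is due to Andreev~\cite{andreev}.

\begin{definition}[Andreev's function]
Let $N=2^k$. The input consists of a table $\bm y\in\{0,1\}^N$, indexed by
$\{0,1\}^k$, and a matrix $\bm z\in\{0,1\}^{k\times\ell}$. Then
\begin{equation}
A_{k,\ell}(\bm y,\bm z)=y_\alpha,\qquad \alpha_i=z_{i1}\oplus\dots\oplus z_{i\ell}.
\end{equation}
We call $\alpha\in\{0,1\}^k$ the address. The input length is $m=N+k\ell$.
\end{definition}

The function is difficult for a narrow machine because the address does not fit in
memory and is expensive to recompute.

\runin{Width and depth in parameterized quantum circuits}
We use the coordinate-wise fixed encoding of Ref.~\cite{source} on an arbitrary
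number of qubits.

\begin{definition}[Fixed re-uploading on $q$ qubits]
Let $E(x)=e^{i\pi x\sigma_z/2}$ act on the first qubit. A $q$-qubit circuit of depth
$L$ is
\begin{equation}\label{eq.model}
U(\bm x)=R_L\,E(x_{i_L})\,R_{L-1}\cdots R_1\,E(x_{i_1})\,R_0,\qquad \bm x\in[0,1]^m,
\end{equation}
where the unitaries $R_j$ and the indices $i_j$ do not depend on $\bm x$. The output
bit is obtained by measuring the first qubit of $U(\bm x)\ket0$, and $h(\bm x)$ is the
probability that it equals $1$. The size is $L$ plus the number of one- and two-qubit
gates that make up the $R_j$. A randomized circuit is a probability distribution over
circuits.
\end{definition}

As in Ref.~\cite{liupira}, the encoding angle is $\pi x/2$, which lets the gate
distinguish $x=0$ from $x=1$. We call each encoding gate an upload. A circuit is
explicit if its gates can be listed in time polynomial in $m$.

The two extremes of this model have been studied. On one qubit, fixing the encoding
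costs a polylogarithmic overhead in the precision~\cite{liupira}. With enough qubits
to index the frequencies in all variables but one, a suitably normalized trigonometric
polynomial needs only one upload per unit of degree~\cite{jing}. Neither result
compares the circuit with a classical machine. In other measures of cost, generic
Boolean functions are known to admit only constant-factor quantum savings, both in
queries with unlimited memory~\cite{ambainis} and in gates~\cite{basu}.

\runin{Results}
All asymptotic statements about $A_{k,\ell}$ refer to $k\to\infty$, with constants
independent of $q$ and $\ell$. We write
\begin{equation}
P=\frac N{4^q}+\sqrt{\frac N{2^q}}.
\end{equation}
The first term dominates exactly when $q\le k/3$. Our first main result is the
following construction.

\begin{theorem}\label{th.upper}
Let $1\le q\le k$ and $\ell\ge N$. There is an explicit $q$-qubit circuit of size
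$O(k^3\ell P)$ that computes $A_{k,\ell}$ with error probability at most $1/N$, for
every $\bm z$ and all but a fraction $1/N$ of the tables $\bm y$. There is also a
randomized $q$-qubit circuit of size $O(k^3\ell P)$ with error probability at most
$3/N$ on every input.
\end{theorem}

We sketch the proof, which is given in Appendix~\ref{app.upper}. A classical program
stores $q$ bits of the address and tries every value of the others. The circuit uses
about $q$ address bits to choose a basis state to prepare, and another $q$ bits to
choose a basis state to project on. It never holds both at once. In between it reads
the whole table, and each entry applies a small rotation between a row state and a
column state. To first order, the transition amplitude is a signed sum of the
$N/4^q$ entries that share the selected row and column. Running through $N/4^q$
orthogonal sign patterns isolates the desired entry.

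For a random table the rotations add up like a random walk, so their angles can be as
large as $\sqrt{2^q/N}$. The higher orders are then not small, but they can be
cancelled by combining $O(k)$ different angles. Finally, all these amplitudes are
added coherently in the rotation angle of one output qubit, so no counter has to be
stored.

The second main result shows that this construction is optimal for $q\le k/3$ and
that no classical program matches it.

\begin{theorem}\label{th.lower}
Fix $\gamma>0$. Suppose that a randomized machine of depth $L$ computes $A_{k,\ell}$
with probability at least $\frac12+\gamma$ on a uniformly random input. Then
\begin{equation}
L=\Omega\!\left(\frac{\ell N}{k\,2^q}\right)\ \text{for a $q$-bit program},\qquad
L=\Omega\!\left(\frac{\ell N}{k\,4^q}\right)\ \text{for a $q$-qubit circuit}.
\end{equation}
For $3\le q\le k$, a $q$-bit program of depth $O(k\ell N/2^q)$ computes $A_{k,\ell}$
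exactly.
\end{theorem}

The proof, in Appendix~\ref{app.lower}, is Nechiporuk's argument. The classical half
is standard, and the method has been applied to quantum formulas in Ref.~\cite{rv}.
What is new is that the weaker quantum bound is attained. For $\ell=N$ and
$q=\lfloor k/3\rfloor$, the circuit has $\tilde O(m^{4/3})$ gates, while every
classical program with the same memory takes $\tilde\Omega(m^{5/3})$ steps. Here
tildes hide powers of $\log m$. For $q\le k/3$, a classical program can match the
quantum depth only with $2q-O(\log k)$ bits. The classical bounds also apply to any
program that reproduces the continuous output function $h(\bm x)$ of the explicit
circuit to within $1/10$. In this sense the circuit cannot be dequantized.

The randomness in \Cref{th.upper} can be removed if the parities are longer.

\begin{theorem}\label{th.worst}
For every $\delta>0$ there is a constant $\nu$ such that, for $\ell\ge N^\nu$ and
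$1\le q\le(\frac13-\delta)k$, a single explicit $q$-qubit circuit of size
$O(k^3\ell N/4^q)$ computes $A_{k,\ell}$ with error probability at most $1/N$ on every
input.
\end{theorem}

In this construction, given in Appendix~\ref{app.worst}, the circuit derives from the
table a mask that makes the table look random, and recomputes the mask whenever it is
needed. Taking $\ell=\lceil N^\nu\rceil$ and $q=\lfloor k/4\rfloor$ gives a polynomial
separation in the usual worst-case, bounded-error sense. The circuit is a quantum
branching program with $O(k^3\ell N/2^q)$ nodes, and the proof of \Cref{th.lower}
shows that a classical acyclic branching program of any width needs $\Omega(\ell N/k)$
nodes. The two models are thus polynomially separated in their number of nodes as well.

We now turn to universality. Writing the table into the trainable gates gives the
trade-off for arbitrary Boolean functions.

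\begin{corollary}\label{cor.bool}
Let $1\le q\le k$. Every $f:\{0,1\}^k\to\{0,1\}$ is computed with error probability
at most $2^{-k}$ by a $q$-qubit circuit of depth
$O\big(k^3(2^{k-2q}+2^{(k-q)/2})\big)$, whose order of uploads does not depend on $f$.
For almost all $f$, error probability $1/3$ requires depth $\Omega(2^{k-2q}/k)$ with
$q$ qubits and $\Omega(2^{k-q}/k)$ with $q$ bits.
\end{corollary}

At $q=k/3$ this is a quadratic advantage for almost every function. It carries over
to real arguments, at fixed accuracy and growing dimension.

\begin{corollary}\label{cor.lip}
Fix $\epsilon\in(0,\frac12)$ such that $1/(2\epsilon)$ is not an integer, and let
$K=\lceil1/(2\epsilon)\rceil$. Let $\mathcal F_m$ be the set of functions
$f:[0,1]^m\to[0,1]$ that are $1$-Lipschitz in the maximum norm. For large $m$ and
$m^2\le2^q\le K^{m/3}$, the least depth at which $q$-qubit circuits achieve
$\norm{h-f}_\infty\le\epsilon$ for every $f\in\mathcal F_m$ is $K^m/4^q$, up to a
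factor polynomial in $m$. Randomized $q$-bit programs, with $h$ their probability of
output $1$, need depth $\Omega(K^m/(m2^q))$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app.cor}. They count uploads only, since
the trainable gates must contain a description of the function.

\runin{Conclusions}
We have shown that narrow re-uploading circuits are polynomially more efficient than
classical programs of the same width, without complexity assumptions and without
superposition access to the data. In the range covered by our bounds, a qubit is worth
two bits. The statement is about memory-limited computation. The explicit circuits use
fewer than $\log_2m$ qubits, and a classical computer with more memory simulates them
easily.

The optimal quantum depth for $q>k/3$ is not determined here. In
Appendix~\ref{app.wide} we prove that the term $\sqrt{N/2^q}$ is necessary whenever the
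trainable gates depend stably on the table, as ours do. Whether it is necessary for all
circuits is open. The optimal trade-off for circuits with intermediate measurements is
also open, since our quantum lower bound concerns the unitary model.

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Relevant theorems}

We use four known results.

\begin{theorem}[Amplitudes as rotation angles, adapted from~\cite{lc,gslw}]\label{th.rot}
Let $W$ be a unitary on $n$ qubits such that $v=\bra0W\ket0$ is real, and let
$w\in\mathbb R$ and $0<\eta<\frac12$. There is a circuit on $n+O(1)$ work qubits and
one target qubit that maps every normalized state $\ket0\ket\psi$ to within distance
$\eta$ of $\ket0e^{iwv\sigma_y}\ket\psi$. It makes $O(|w|+\log(1/\eta))$ calls to $W$,
$W^\dagger$ or their controlled versions, and uses $O(n)$ other gates per call. These
other gates depend only on $n$, $w$ and $\eta$.
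\end{theorem}

This is Hamiltonian simulation~\cite[Theorem 58]{gslw}, applied to the block encoding
$W\otimes\sigma_y$ of $v\sigma_y$. An error $\eta^2/2$ in the encoded block gives an
error at most $\eta$ in the state. The gates can be computed efficiently~\cite{haah}.

\begin{theorem}[Riesz's formula, adapted from~\cite{riesz}]\label{th.riesz}
For $j=1,\dots,2J$ let $\theta_j=(2j-1)\pi/(2J)$, $\tau_j=\sin\theta_j$ and
$w_j=(-1)^{j+1}/(4J\sin^2(\theta_j/2))$. Then $\sum_j|w_j|=J$, and every polynomial $g$
of degree at most $J$ satisfies $g'(0)=\sum_jw_j\,g(\tau_j)$.
\end{theorem}

This is Riesz's expression for the derivative of the trigonometric polynomial
$g(\sin\theta)$ at $\theta=0$.

\begin{theorem}[Matrix Khintchine inequality, see~\cite{mackey}]\label{th.khin}
For Hermitian matrices $H_\beta$, independent uniform signs $\xi_\beta$ and an integer
$p\ge1$,
\begin{equation}
\mathbb E\Tr\Big(\sum_\beta\xi_\beta H_\beta\Big)^{2p}\le(2p)^p\Tr\Big(\sum_\beta H_\beta^2\Big)^p.
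\end{equation}
\end{theorem}

\begin{theorem}[Quantum signal processing~\cite{mw}, in the form of {\cite[Corollary 2]{jing}}]\label{th.qsp}
Every Laurent polynomial of degree $n$ in $e^{i\pi x}$ whose modulus is at most $1$ for
all real $x$ is the upper left entry of a one-qubit circuit of depth $2n$ with values
in $SU(2)$.
\end{theorem}

\section{Proof of \Cref{th.upper}}\label{app.upper}

The proof has four steps. We show how to condition gates on the input, express
$y_\alpha$ through derivatives of amplitudes, replace the derivatives by finite sums,
and assemble the circuit. Arranging a truth table as a square matrix is an old device,
familiar from nondeterministic branching programs~\cite{jukna}. Evaluating a difference
formula inside a phase is also a step in the gradient algorithm of Ref.~\cite{gaw}.

The first step is the one-qubit form of Barrington's commutator
construction~\cite{barrington,amp,ckp}. Inverse uploads are available because
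$E(x)^\dagger=\sigma_xE(x)\sigma_x$.

\begin{lemma}\label{le.load}
Let $g$ be a formula of binary AND gates and NOT gates, with at most $\Delta$ AND gates
on each path, whose leaves are parities of at most $\ell$ input bits. For every angle
$\phi$, a one-qubit circuit of size $O(4^\Delta\ell)$ equals $e^{i\phi g\sigma_y}$ on
all Boolean inputs. The same holds for any other rotation axis.
\end{lemma}

\begin{proof}
The axis is changed by a fixed conjugation. For a bit $g_1$ and an integer $g_2$,
\begin{equation}
e^{i\phi g_1\sigma_y/2}\,e^{i\pi g_2\sigma_z/2}\,e^{-i\phi g_1\sigma_y/2}\,e^{-i\pi g_2\sigma_z/2}
=e^{i\phi g_1(g_2\bmod2)\sigma_y}.
\end{equation}
With $g_1=1$ and $g_2$ a sum of input bits, this implements a leaf with at most $2\ell$
uploads. With $g_1$ and $g_2$ subformulas, it implements their AND with four recursive
calls. For NOT we use $e^{i\phi(1-g)\sigma_y}=e^{i\phi\sigma_y}e^{-i\phi g\sigma_y}$.
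\end{proof}

Let $q_0$ be an absolute constant, fixed below. For $q\le q_0$ the lemma already proves
the theorem. Indeed, $A_{k,\ell}=\sum_\beta y_\beta[\alpha=\beta]$, where $[\,\cdot\,]$
denotes the truth value, and each term is an AND of $k+1$ parities or negated parities.
The product of the $N$ corresponding rotations with $\phi=\pi/2$ maps $\ket0$ to
$\pm\ket{y_\alpha}$ and has size $O(k^2\ell N)$. From now on $q>q_0$.

We reserve the first qubit for loading bits. By \Cref{le.load}, it can be taken from
$\ket0$ to $\pm\ket{x_i}$, used as a control, and returned to $\ket0$ by the inverse
operation, all with $O(1)$ gates. We may therefore build the rest of the circuit from
one- and two-qubit gates that are conditioned on single input bits. Circuits of this
kind can be inverted and controlled with constant overhead.

For the second step, set $d=q-q_0$. Split every index $\beta\in\{0,1\}^k$ into four
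strings $(u,a,b,c)$ of lengths
\begin{equation}
|a|=|b|=\min(d,k-d),\qquad |u|=d-|a|,\qquad |c|=k-d-|b|.
\end{equation}
The string $u$ is empty if $2d\le k$, and $c$ is empty otherwise. Define
\begin{equation}
C=2^{|c|}=\max(1,N/4^d),\qquad \kappa=\sqrt{N/2^d},
\end{equation}
so that $C+\kappa=O(P)$. On a register of $d+1$ qubits, associate with
$\beta=(u,a,b,c)$ the real antisymmetric matrix
\begin{equation}
G_\beta=\ketbra{1,u,b}{0,u,a}-\ketbra{0,u,a}{1,u,b}.
\end{equation}
Group the indices into layers according to the value of $(a\oplus b,c)$. There are
$2^{k-d}=\kappa^2$ layers. The $2^d$ matrices of one layer act on mutually orthogonal
planes, which together span the register.

For $t\in\{0,1\}^{|c|}$ and $\beta=(u,a,b,c)$, let
$\xi_{t,\beta}=(-1)^{y_\beta+t\cdot c}$. One pass over the table is
\begin{equation}\label{eq.pass}
V_t(\tau)=\prod_\beta\exp\left(\tau\,\xi_{t,\beta}\,G_\beta/\kappa\right),
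\end{equation}
where the product is ordered layer by layer. For real $\tau$ this matrix is real and
orthogonal. For an address $\alpha=(u,a,b,c)$, let
\begin{equation}\label{eq.v}
v_{t,\alpha}(\tau)=(-1)^{t\cdot c}\bra{1,u,b}V_t(\tau)\ket{0,u,a}.
\end{equation}
Only the indices $(u,a,b,c')$ contribute to the derivative at zero, so that
$v'_{t,\alpha}(0)=\kappa^{-1}\sum_{c'}(-1)^{y_{(u,a,b,c')}+t\cdot(c\oplus c')}$.
Summing over $t$ removes all terms with $c'\ne c$. Hence
\begin{equation}\label{eq.identity}
(-1)^{y_\alpha}=\frac\kappa C\sum_tv'_{t,\alpha}(0).
\end{equation}

The third step replaces the derivatives by the formula of \Cref{th.riesz}. Define
\begin{equation}\label{eq.theta}
\Theta_\alpha(\bm y)=\frac\kappa C\sum_t\sum_{j=1}^{2J}w_j\,v_{t,\alpha}(\tau_j).
\end{equation}
We call the table $\bm y$ good if $|\Theta_\alpha(\bm y)-(-1)^{y_\alpha}|\le1/(4N)$ for
every $\alpha$.

\begin{lemma}\label{le.good}
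For a suitable $J=O(k)$, all but a fraction $1/N$ of the tables are good.
\end{lemma}

\begin{proof}
Let $\bm y$ be uniform and fix $t$. The signs $\xi_{t,\beta}$ are then independent and
uniform. For one layer, let $\Gamma=\sum_\beta\xi_{t,\beta}\,iG_\beta$, with the sum
restricted to that layer. This matrix is Hermitian, with $\Gamma^2=I$ and
$\mathbb E\,\Gamma=0$. For complex $\tau$, the layer contributes the factor
$F=e^{-i\tau\Gamma/\kappa}$ to \Cref{eq.pass}, and
\begin{equation}
\mathbb E\,F^\dagger F=\mathbb E\,e^{2(\operatorname{Im}\tau)\Gamma/\kappa}
=\cosh(2\operatorname{Im}\tau/\kappa)\,I.
\end{equation}
The $\kappa^2$ layers are independent. Averaging over them one at a time and using
$\cosh x\le e^{x^2/2}$, we obtain
\begin{equation}
\mathbb E\,|v_{t,\alpha}(\tau)|^2\le\mathbb E\norm{V_t(\tau)\ket{0,u,a}}^2
=\big[\cosh(2\operatorname{Im}\tau/\kappa)\big]^{\kappa^2}\le e^{2|\tau|^2}.
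\end{equation}
Write the entire function $v_{t,\alpha}$ as $\sum_n\lambda_n\tau^n$. Cauchy's formula on
the circle $|\tau|=2$ gives $\mathbb E|\lambda_n|\le e^42^{-n}$. \Cref{th.riesz} is
exact for the terms with $n\le J$, and $|\tau_j|\le1$. Therefore
\begin{equation}\label{eq.tail}
\mathbb E\,\Big|v'_{t,\alpha}(0)-\sum_jw_jv_{t,\alpha}(\tau_j)\Big|
\le J\sum_{n>J}\mathbb E|\lambda_n|\le e^4J2^{-J}.
\end{equation}
By \Cref{eq.identity}, $\mathbb E|\Theta_\alpha-(-1)^{y_\alpha}|\le\kappa e^4J2^{-J}$.
Markov's inequality and a union bound over the $N$ addresses show that $\bm y$ fails to
be good with probability at most $4N^2\kappa e^4J2^{-J}$. Since $\kappa\le\sqrt N$, this
is at most $1/N$ for some $J=O(k)$.
\end{proof}

In the last step we assemble the circuit. Let $W_{t,j}$ act on the register as follows.
\begin{enumerate}
\item Apply the NOT gates that take $\ket0$ to $\ket{0,u,a}$.
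\item Apply $V_t(\tau_j)$ and the sign $(-1)^{t\cdot c}$.
\item Apply the NOT gates that take $\ket{1,u,b}$ to $\ket0$.
\end{enumerate}
Then $\bra0W_{t,j}\ket0=v_{t,\alpha}(\tau_j)$, which is real. Every address bit is a
parity of $\ell$ input bits, so the NOT gates and the sign take $O(k\ell)$ conditioned
gates. Each factor of \Cref{eq.pass} is a rotation between two basis states, which
takes $O(k)$ gates and $O(1)$ ancillas~\cite{barenco}. Its direction is set by
conjugating it with $\sigma_z^{y_\beta}$ on the leading qubit of the register. Thus
$W_{t,j}$ has size $O(k(\ell+N))$.

For every pair $(t,j)$, apply \Cref{th.rot} to $W_{t,j}$ with $w=\pi\kappa w_j/(4C)$ and
$\eta=1/(8CJN)$. Use the same work qubits and the same target each time, and call the
resulting circuit $Q(\bm y)$. We choose $q_0$ so that $d+q_0$ qubits accommodate the
register, the target, the loading qubit and all ancillas. The ideal rotations share an
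axis, so their product is $e^{i\pi\Theta_\alpha\sigma_y/4}$. The $2CJ$ errors add up to
at most $1/(4N)$. For a good table and every $\bm z$, it follows that
\begin{equation}\label{eq.Q}
\norm{Q(\bm y)\ket0\ket\psi-\ket0e^{i\pi(-1)^{y_\alpha}\sigma_y/4}\ket\psi}\le\frac1{2N}.
\end{equation}
The total number of calls to the circuits $W_{t,j}$ is
\begin{equation}\label{eq.calls}
\sum_{t,j}O\big(\kappa|w_j|/C+k\big)=O(\kappa J+CJk)=O(k^2P).
\end{equation}
Hence $Q(\bm y)$ has size $O(k^3(\ell+N)P)$ and contains $O(k^3\ell P)$ uploads of
$\bm z$. Both counts hold for all $\ell\ge1$. For $\ket\psi=\ket+$, the ideal final
state of the target is $\ket{y_\alpha}$. Swapping it into the first qubit proves the
first claim.

For the second claim, draw a uniform mask $\bm r\in\{0,1\}^N$ and write it into the
gates. Start the target in $\ket0$, apply $Q(\bm y\oplus\bm r)$, and then apply
$Q(\bm r)$ with all values of $w$ negated. The ideal total angle is
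\begin{equation}\label{eq.mask}
\frac\pi4\left((-1)^{y_\alpha+r_\alpha}-(-1)^{r_\alpha}\right),
\end{equation}
which is $0$ if $y_\alpha=0$ and $\pm\pi/2$ if $y_\alpha=1$. If both tables are good,
the final state is within $1/N$ of $\pm\ket0\ket{y_\alpha}$. Each of the two tables is
uniform, so both are good with probability at least $1-2/N$. This concludes the proof.
\qed

\section{Proof of \Cref{th.lower}}\label{app.lower}

We first count the functions that each kind of machine can produce. A classical
program is an acyclic graph whose nodes are the pairs $(t,s)$, each labelled by the
coordinate it reads.

\begin{lemma}\label{le.count}
Let $X$ be a finite set of inputs in which each coordinate takes at most $K$ values,
and let $0<\gamma<1$.
\begin{enumerate}
\item[(a)] Fix $S$ labelled nodes. The acyclic programs on these nodes compute at most
$(S+2)^{KS+1}$ functions on $X$.
\item[(b)] Fix the order of $S$ uploads. There is a family of at most
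$(6(S+1)/\gamma)^{2(S+1)4^q}$ functions $X\to[-1,1]$ such that, for every $q$-qubit
circuit with this order, $1-2h$ is uniformly within $\gamma$ of a member of the family.
\item[(c)] For a finite family $\mathcal G$ of functions $X\to[-1,1]$ and independent
uniform signs $\xi_x$,
\begin{equation}
\Pr\Big[\max_{g\in\mathcal G}\frac1{|X|}\sum_{x\in X}\xi_xg(x)\ge\gamma\Big]
\le|\mathcal G|\,e^{-\gamma^2|X|/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the start and each of the at most $KS$ edges lead to one of $S$ nodes or to one
of two outputs. For (b), the unitaries lie in the unit ball of the operator norm, in
real dimension $2\cdot4^q$. They therefore have a $\delta$-net of at most
$(3/\delta)^{2\cdot4^q}$ unitaries. Round each of the $S+1$ gates $R_j$ with
$\delta=\gamma/(2(S+1))$. The final state moves by at most $\gamma/2$, so the expectation
value $1-2h$ of $\sigma_z$ moves by at most $\gamma$. Part (c) is Hoeffding's inequality
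with a union bound.
\end{proof}

By averaging, we may assume that the machine in \Cref{th.lower} is not randomized. A
classical program has at most $L2^q$ nodes, so some column of $\bm z$ is read at
$S\le L2^q/\ell$ of them. In a quantum circuit, some column is uploaded $S\le L/\ell$
times. Call this column $\bm w\in\{0,1\}^k$. Fix the other columns so that the success
probability remains at least $\frac12+\gamma$. The address is now $\bm w\oplus\alpha_0$
for a constant $\alpha_0$, and the signs $\xi_{\bm w}=(-1)^{y_{\bm w\oplus\alpha_0}}$
are independent and uniform.

Once $\bm y$ is fixed too, the machine depends on $\bm w$ alone. In the classical case,
bypassing all nodes that read fixed variables leaves a program on the $S$ chosen nodes.
In the quantum case, absorbing all other uploads into the trainable gates leaves a
circuit with the $S$ chosen uploads. The labels and the order do not depend on $\bm y$.
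Parts (a) and (b) of \Cref{le.count} thus give a family $\mathcal G$, independent of
$\bm y$, that contains a function within $\gamma$ of $1-2h$ for every $\bm y$.

The correlation of $1-2h$ with the signs $\xi_{\bm w}$ has mean at least $2\gamma$. The
best correlation within $\mathcal G$ therefore has mean at least $\gamma$, and it is at
least $\gamma/2$ with probability at least $\gamma/2$. By part (c),
$\ln|\mathcal G|=\Omega(N)$.

In the classical case this reads $(2S+1)\ln(S+2)=\Omega(N)$, so $S=\Omega(N/k)$. Only
the total number of nodes entered the argument, and this number is $\Omega(\ell N/k)$.
In the quantum case it reads $(S+1)4^q\ln(6(S+1)/\gamma)=\Omega(N)$, so
$S+1=\Omega(N/(k4^q))$. Moreover $S\ge1$, because an output that does not depend on
$\bm w$ has mean correlation at most $N^{-1/2}$. This proves both lower bounds.

For the classical upper bound, compute and store the first $q-3$ bits of $\alpha$. For
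each possible value of the remaining bits, recompute their parities one by one, and read
the table entry if all of them match. The other three bits of memory hold the running
parity, a mismatch flag and the answer. The depth is $O(k\ell\,2^{k-q})$. \qed

\section{Proof of \Cref{th.worst}}\label{app.worst}

For $q\le q_0$, the one-qubit circuit of Appendix~\ref{app.upper} is exact on every
input. Let $q>q_0$ and keep the notation of that appendix. Fix an integer
$p\ge1/(2\delta)$. For a table $\bm y$, define
\begin{equation}
M_t(\bm y)=\sum_\beta\xi_{t,\beta}G_\beta,\qquad
\Phi(\bm y)=\sum_t\Tr\big(iM_t(\bm y)\big)^{2p},\qquad
\tilde\kappa=(4N)^{1/(2p)}\sqrt{2p}\,\kappa=O(N^\delta\kappa).
\end{equation}
Since $iM_t$ is Hermitian, $\norm{M_t(\bm y)}^{2p}\le\Phi(\bm y)$. We have
$\sum_\beta(iG_\beta)^2=\kappa^2I$ and $C2^d\le N$. For a uniform table,
\Cref{th.khin} therefore gives
\begin{equation}\label{eq.Phi}
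\mathbb E\,\Phi\le C\,2^{d+1}(2p\kappa^2)^p\le\tilde\kappa^{2p}/2.
\end{equation}

We first choose a mask. Identify $\{0,1\}^k$ with the field of $N$ elements. Each
polynomial of degree less than $2p$ over this field defines a mask $\bm r$, in which
$r_\beta$ is the first bit of the value at $\beta$. These $N^{2p}$ masks form a
$2p$-wise independent family. As $\Phi$ is a polynomial of degree $2p$ in the signs
$(-1)^{y_\beta}$, the averages of $\Phi(\bm r)$ and $\Phi(\bm y\oplus\bm r)$ over the
family both satisfy \Cref{eq.Phi}, for every $\bm y$. Hence some mask satisfies
\begin{equation}\label{eq.test}
\Phi(\bm r)+\Phi(\bm y\oplus\bm r)\le\tilde\kappa^{2p}.
\end{equation}
Let $\bm r(\bm y)$ be the first such mask in a fixed enumeration.

The circuit does not store this mask. For each candidate $\bm r$, \Cref{eq.test}
compares a fixed integer with a sum of $N^{O(p)}$ terms, each of which is a bounded
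integer times a product of $2p$ signs. Iterated addition, comparison and selection of
the first successful candidate have explicit formulas of logarithmic depth~\cite{jukna}.
Each of the bits $r_\beta(\bm y)$ and $y_\beta\oplus r_\beta(\bm y)$ thus has a formula
of depth $O(pk)$ in $\bm y$. By \Cref{le.load}, a gate can be conditioned on such a bit
exactly, using the loading qubit and $N^{O(p)}$ gates.

Now let the table be $\bm r(\bm y)$ or $\bm y\oplus\bm r(\bm y)$, so that
$\norm{M_t}\le\tilde\kappa$ for every $t$. In \Cref{eq.v,eq.identity,eq.theta}, replace
$\kappa$ by $\tilde\kappa$ and $V_t(\tau)$ by $e^{\tau M_t/\tilde\kappa}$. The identity
in \Cref{eq.identity} is unchanged. The Taylor coefficients now satisfy
$|\lambda_n|\le1/n!$, so \Cref{eq.tail} holds without the expectation. For a suitable
$J=O(k)$, the error of $\Theta_\alpha$ is at most $1/(8N)$ for every $\alpha$.

We implement the exponential by the Lie--Trotter formula. For real $|\tau|\le1$,
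\begin{equation}
\Big\|e^{\tau M_t/\tilde\kappa}-\Big(\prod_\beta e^{\tau\xi_{t,\beta}G_\beta/(T\tilde\kappa)}\Big)^T\Big\|
\le\frac{N^2}{T\tilde\kappa^2}.
\end{equation}
The amplitudes remain real, and $T=8JN^3$ changes $\Theta_\alpha$ by at most $1/(8N)$.
Hence \Cref{eq.Q} holds for both tables, and \Cref{eq.mask} gives the output $y_\alpha$
with error probability at most $1/N$ on every input.

The part of $W_{t,j}$ that reads the table now has size at most $N^\nu$, for a constant
$\nu$ that depends only on $p$. For $\ell\ge N^\nu$, each $W_{t,j}$ still has size
$O(k\ell)$. As in \Cref{eq.calls}, there are $O(k^2(C+\tilde\kappa))$ calls. Finally,
$q\le(\frac13-\delta)k$ implies $N^\delta\sqrt{N/2^q}\le N/4^q$, so the total size is
$O(k^3\ell N/4^q)$. \qed

\section{Proofs of Corollaries~\ref{cor.bool} and~\ref{cor.lip}}\label{app.cor}

\begin{proof}[Proof of \Cref{cor.bool}]
Take $\ell=1$ in Appendix~\ref{app.upper}, and let $\bm y$ be the truth table of $f$.
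For $q\le q_0$, use the exact one-qubit circuit. Otherwise, by \Cref{le.good}, there is
a mask $\bm r$ for which both $\bm r$ and $\bm y\oplus\bm r$ are good, and we use the
circuit of \Cref{eq.mask}. In both cases, absorb the uploads of $\bm y$ into the
trainable gates. This leaves $O(k^3P)$ uploads, in an order that does not depend on $f$.

For the lower bounds, apply \Cref{le.count} on $X=\{0,1\}^k$ with $\gamma=1/6$, taking
$S=L2^q$ for programs and $S=L$ for circuits. We may assume $1\le S\le N$. The union over
the $k^S$ labellings or orders is a family with $\ln|\mathcal G|=O(kL2^q)$ or
$O(kL4^q)$, respectively. If $f$ is computed with error probability $1/3$, then after
fixing the randomness, $(-1)^f$ has correlation at least $1/6$ with a member of
$\mathcal G$. By part (c), this holds for an exponentially small fraction of all $f$
unless $\ln|\mathcal G|=\Omega(N)$.
\end{proof}

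\begin{proof}[Proof of \Cref{cor.lip}]
Our assumptions give $K\ge2$ and $\frac1{2K}<\epsilon<\frac1{2(K-1)}$.

We begin with the lower bounds. Let $X=\{0,\frac1{K-1},\dots,1\}^m$. For any signs
$\xi_x$, the values $\frac12-\frac{\xi_x}{2(K-1)}$ are $1$-Lipschitz on $X$, so they
extend to a function in $\mathcal F_m$. An $\epsilon$-approximation $h$ of this function
satisfies
\begin{equation}
\xi_x\,(1-2h(x))\ge\frac1{K-1}-2\epsilon>0\qquad\text{for all }x\in X.
\end{equation}
The counting argument of the previous proof, with $|X|=K^m$ and $2\gamma$ equal to this
constant margin, gives $L=\Omega(K^m/(m2^q))$ for programs and $L=\Omega(K^m/(m4^q))$
for circuits.

For the upper bound, let $\eta=(\epsilon-\frac1{2K})/4<1/K$, and let $\Lambda$ be the
least power of two with $\Lambda\ge m/\eta$. For a shift $s\in\{1,\dots,\Lambda\}$,
define
\begin{equation}
\theta_{s,j}=\frac jK+\frac{s\eta}\Lambda\quad(1\le j<K),\qquad
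n_i=\sum_j[x_i>\theta_{s,j}],\qquad x_i^*=\frac{n_i+1/2}K.
\end{equation}
Then $\norm{\bm x-\bm x^*}_\infty\le\frac1{2K}+\eta$ for every $s$. The bit
$b_s=[f(\bm x^*)\ge s/\Lambda]$ therefore equals $1$ when
$s/\Lambda\le f(\bm x)-\frac1{2K}-\eta$, and equals $0$ when
$s/\Lambda>f(\bm x)+\frac1{2K}+\eta$. Consequently
\begin{equation}\label{eq.average}
\Big|\frac1\Lambda\sum_sb_s-f(\bm x)\Big|\le\frac1{2K}+\eta+\frac1\Lambda.
\end{equation}

For fixed $s$, the bit $b_s$ is a Boolean function of the $k=\lceil m\log_2K\rceil$
binary digits of $\sum_in_iK^{i-1}$. Compute it by \Cref{cor.bool} on
$q-\log_2\Lambda$ qubits. Since $\Lambda=O(m)$ and $8^q\le K^m$, the depth is
$m^{O(1)}K^m/4^q$. By iterated addition, each binary digit has a formula of depth
$O(\log m)$ in the comparisons $[x_i>\theta_{s,j}]$. \Cref{le.load} then replaces each
upload of a digit by $m^{O(1)}$ uploads of comparisons.

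It remains to upload a comparison $b=[x>\theta]$ when $x$ is real. Let $\chi$ be the
$2$-periodic function equal to $1$ on $(-\frac12,\theta]$ and to $i$ on
$(\theta,\frac32]$. Convolve it with the probability density proportional to
$\cos^{2n}(\pi x/2)$ on one period. The result is a Laurent polynomial of degree $n$ in
$e^{i\pi x}$ with modulus at most $1$. For $x\in[0,1]$ with
$|x-\theta|\ge\rho=\eta/(3\Lambda)$, it differs from $i^b$ by
$O(\sqrt n\,e^{-n\rho^2})$. A matrix in $SU(2)$ whose upper left entry is within $\eta'$
of $i^b$ is within $\sqrt{2\eta'}$ of $E(b)$. By \Cref{th.qsp}, $m^{O(1)}$ uploads of $x$
thus implement $E(b)$ with error $2^{-m^2}$. There are $2^{O(m)}$ such replacements, so
their total error tends to zero.

Distinct thresholds $\theta_{s,j}$ are at least $3\rho$ apart. For each $\bm x$, at most
$m$ shifts therefore place some coordinate within $\rho$ of a threshold. For every other
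shift, the circuit outputs $b_s$ with probability $1-o(1)$.

The order of uploads is the same for all $s$. We hold $s$ in uniform superposition on
the remaining $\log_2\Lambda$ qubits, and let it control the trainable gates. The output
probability is the average over $s$. By \Cref{eq.average}, for large $m$,
\begin{equation}
\norm{h-f}_\infty\le\frac1{2K}+\eta+\frac{m+1}\Lambda+o(1)\le\frac1{2K}+4\eta=\epsilon.\qedhere
\end{equation}
\end{proof}

\section{A limitation for wide circuits}\label{app.wide}

Consider the setting of \Cref{cor.bool}. A compiler fixes an order of $L$ uploads and
assigns gates $R_0^{\bm y},\dots,R_L^{\bm y}$ to each truth table $\bm y$. Write
$\bm y^\beta$ for the table with entry $\beta$ flipped. The sensitivity of the compiler
is
\begin{equation}
\mu=2^{-q}\max_j\ \mathbb E_{\bm y}\sum_\beta\big\|R_j^{\bm y}-R_j^{\bm y^\beta}\big\|_F^2,
\end{equation}
where $\norm{\cdot}_F$ is the Frobenius norm.

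The compiler $\bm y\mapsto Q(\bm y)$ has $\mu=O(1)$, if each factor of \Cref{eq.pass} is
taken as a single gate on the register. Indeed, each $R_j$ contains at most one pass
over the table. Flipping an entry changes that pass by an operator of rank $O(1)$ and
norm at most $2/\kappa$, and $N/\kappa^2\le2^q$. The following bound shows that
\Cref{cor.bool} is optimal at every width among compilers of bounded sensitivity, up to
a factor polynomial in $k$.

\begin{proposition}
Suppose that for at least $3/4$ of the tables, the compiled circuit has error
probability at most $1/3$ on every address. Then $(L+1)^2\ge N/(18\mu2^q)$.
\end{proposition}

\begin{proof}
Fix $\beta$. With probability at least $1/2$, the circuits for $\bm y$ and $\bm y^\beta$
are both correct. Their output probabilities at the address $\beta$ then differ by at
least $1/3$, and so do their final states. Replacing the gates one at a time gives
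$\sum_j\|R_j^{\bm y}-R_j^{\bm y^\beta}\|_F\ge1/3$. By the Cauchy--Schwarz inequality, the
sum of the squared norms is at least $1/(9(L+1))$. Averaging over $\bm y$ and summing
over $\beta$ yields $(L+1)\mu2^q\ge N/(18(L+1))$.
\end{proof}

\end{document}
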